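# Sharp bounds and large-system limits for the system-wide worst-case CoVaR and CoES under covariance information

Claude

*Autonomous unpublished manuscript*

**Public summary**

- The worst-case CoVaR and CoES are studied when a single joint distribution must serve a whole system, at levels α > 1/2 and β ≥ 0.9.
- Best possible bounds are found for systems whose members are equally correlated with the total loss, and for networks with nonnegatively correlated links.
- Large Gaussian sample covariance matrices attain these bounds in suitable limits.

**Abstract:** For one positively correlated pair, the worst-case conditional value-at-risk (CoVaR) and conditional expected shortfall (CoES) under mean-covariance information coincide and do not depend on the correlation. We show that both conclusions fail for a system, and we determine by how much, at levels α > 1/2 and β ≥ 0.9. Among systems whose members all have correlation r with the total loss, we find the infimum and the supremum of the worst-case total exposure. The infimum is the pairwise value times $\sqrt{r^2+\lambda(1-r^2)}$, with λ ≈ 0.190 for CoVaR if r ≥ 0.18, and λ = 2/π for CoES if r ≥ 0.63. A maximum in one variable covers smaller r. For networks with nonnegatively correlated links, the standardized worst-case average is at least $C/\sqrt{(1-\alpha)(1-\beta)}$. The optimal constants are C ≈ 0.288 for CoVaR and C ≈ 0.450 for CoES. For the sample covariance matrix of n equicorrelated Gaussian losses and L ≫ log n observations, the worst-case exposure tends to the infimum if n ≫ L and to the supremum if 1 ≪ n ≪ L.

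**Keywords:** systemic risk; CoVaR; CoES; moment uncertainty; normal mixture

**2020 Mathematics Subject Classification:** 91G70; 90C17; 60E15

## 1 Introduction

The CoVaR of Adrian and Brunnermeier [1] measures the risk of a loss $Y$ when another loss $X$ is in distress. We use the version of Refs. [2, 3]. For levels $\alpha$ and $\beta$, put

$$p=1-\alpha,\qquad q=(1-\alpha)(1-\beta),\qquad \kappa=\sqrt{(1-q)/q}.$$

Suppose that $X$ has no atom at $\mathrm{VaR}_\alpha(X)$, so that $A=\{X\ge \mathrm{VaR}_\alpha(X)\}$ has probability $p$. Then

$$\mathrm{CoVaR}_{\alpha,\beta}(Y|X)=\inf\{y:\mathbb P(A,\,Y>y)<q\},\qquad \mathrm{CoES}_{\alpha,\beta}(Y|X)=\frac1{1-\beta}\int_\beta^1\mathrm{CoVaR}_{\alpha,t}(Y|X)\,dt .$$

For institutions with losses $X_1,\dots,X_n$ and total loss $S$, many such numbers are computed together. Examples are the exposures $\mathrm{CoVaR}(X_i|S)$ and the network measures $\mathrm{CoVaR}(X_j|X_i)$; see Refs. [1, 4, 5].

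The joint distribution is rarely known, and a standard response is to take the worst case given the mean and covariance. For one portfolio, closed forms were obtained by El Ghaoui et al. [6], Chen et al. [7] and Cai et al. [8], and Popescu [9] explained why such problems are one-dimensional. Chen et al. [10] bounded the marginal expected shortfall under dependence uncertainty. The closest work to ours is that of Mao, Zhao and Wu [11]. They proved

$$\mathrm{CoVaR}_{\alpha,\beta}(Y|X)\le\mathrm{CoES}_{\alpha,\beta}(Y|X)\le \mathbb E[Y]+\kappa\sqrt{\mathrm{Var}(Y)},\tag{1}$$

and showed that the right side is the worst-case value of both measures whenever the correlation is positive.

This suggests that the covariance matrix of a positively correlated system says nothing about its worst-case systemic risk beyond the variances. However, the extremal distribution in (1) is chosen separately for each pair, and a system has only one distribution. We therefore maximize the aggregate over a single joint distribution. The reduction of Ref. [9] no longer applies, and related moment problems are NP-hard [12]. For α > 1/2 and β ≥ 0.9, we prove the following.

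- **Exposures.** Theorem 3.1 bounds the worst case of $\sum_i\mathrm{CoES}(X_i|S)$ on both sides for a general covariance matrix. It does the same for CoVaR when all $X_i$ are equally correlated with $S$.
- **Networks.** Theorem 3.2 gives one distribution that attains a fixed fraction of (1) on all nonnegatively correlated pairs at once, in any dimension.
- **Large systems and optimality.** Theorem 3.3 computes limits for Gaussian sample covariance matrices. Theorem 3.4 shows that all the bounds above are best possible.

Two ideas come from elsewhere. Thresholding a Gaussian vector, and the constant 2/π, belong to the little Grothendieck inequality; see Nesterov [13] and the account in Ref. [14]. Most projections of a high-dimensional distribution are close to normal mixtures, as shown by Diaconis and Freedman [15] and Dümbgen and Zerial [16]. We use their two-copy argument, which goes back to Hoeffding, in a form that is uniform over distributions. A related uniformity appears in Ref. [17].

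## 2 Preliminaries

Throughout, the probability space is atomless and

$$1/2<\alpha<1,\qquad 0.9\le\beta<1 .$$

The symbol Co denotes either $\mathrm{CoVaR}_{\alpha,\beta}$ or $\mathrm{CoES}_{\alpha,\beta}$, and quantities defined from it have one version for each. The *level* of $Y$ on an event $B$ means $\operatorname{ess\,inf}_B Y$ for CoVaR and $\mathbb E[Y|B]$ for CoES. The letter $q'$ denotes a number in $(q,1.03q)$, so that $q'<0.103p$. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\bar\Phi=1-\Phi$.

By Ref. [18], applied conditionally on $A$,

$$\mathrm{CoES}(Y|X)=\min_y\Big\{y+\frac1q\mathbb E[(Y-y)_+\mathbb 1_A]\Big\}=\max_{B\subseteq A,\ \mathbb P(B)=q}\mathbb E[Y|B],\tag{2}$$

and the minimum is attained at $y=\mathrm{CoVaR}(Y|X)$.

### 2.1 System-wide worst-case risk measures

Means only shift the risk measures, so we set them to zero. Let $\Sigma$ be positive semidefinite with diagonal entries $\sigma_i^2>0$. Let $\mathcal F(\Sigma)$ be the set of centered distributions with covariance $\Sigma$ under which no conditioning variable has an atom at its α-quantile. This is the convention of Ref. [11]. For a nonempty set $\Lambda$ of ordered pairs, called links, define

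$$\mathcal E(\Sigma)=\sup_{\mathcal F(\Sigma)}\frac{\sum_i\mathrm{Co}(X_i|S)}{\sum_i\sigma_i},\qquad \mathcal N(\Sigma,\Lambda)=\sup_{\mathcal F(\Sigma)}\frac1{|\Lambda|}\sum_{(i,j)\in\Lambda}\frac{\mathrm{Co}(X_j|X_i)}{\sigma_j}.$$

For $\mathcal E$ we require $\sigma_S^2=\mathbf 1^\top\Sigma\mathbf 1>0$. By (1), both quantities are at most $\kappa$.

### 2.2 Comonotonicity

The proof in Ref. [11] uses a comonotonic pair with a prescribed positive correlation. The next proposition shows where this device stops. A matrix is *completely positive* if it equals $QQ^\top$ for some entrywise nonnegative $Q$. These matrices form a closed convex cone.

**Proposition 2.1.** The covariance matrix of a comonotonic vector is completely positive. Every interior point of the completely positive cone is the covariance matrix of a comonotonic vector.

**Proof.** If $\mathbf X'$ is an independent copy of a comonotonic $\mathbf X$, all coordinates of $\mathbf X-\mathbf X'$ have the same sign. Hence $\mathrm{Cov}(\mathbf X)=\frac12\mathbb E[(\mathbf X-\mathbf X')(\mathbf X-\mathbf X')^\top]$ lies in the cone.

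Conversely, an interior point equals $QQ^\top$ for some $n\times m$ matrix $Q$ with strictly positive entries [19]. Let $N$ be standard normal, and let $\eta_l$ be $e^{lTN}$ standardized, for $l=1,\dots,m$. As $T\to\infty$, we have $\mathrm{corr}(\eta_k,\eta_l)\sim e^{-(k-l)^2T^2/2}$, so $\Gamma=\mathrm{Cov}(\eta)\to I$. For large $T$, the matrix $Q\Gamma^{-1/2}$ has positive entries. Then $Q\Gamma^{-1/2}\eta$ is comonotonic with covariance $QQ^\top$. ∎

Entrywise nonnegative positive semidefinite matrices are all completely positive if and only if $n\le4$ [20]. So positive correlations can rule out comonotonicity from five institutions on. The lognormal device above is familiar from Ref. [21], and complete positivity arises similarly for extremes in Ref. [22].

### 2.3 Weak limits

**Lemma 2.1.** A centered vector $\mathbf X$ with $\mathrm{Cov}(\mathbf X)\preceq\Sigma$ is a limit in probability of vectors with distributions in $\mathcal F(\Sigma)$.

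**Proof.** Let $\mathbf W_k$ be centered Gaussian with covariance $\Sigma-(1-1/k)\mathrm{Cov}(\mathbf X)\succeq\Sigma/k$. Let $\eta_k>0$ satisfy $\mathbb E\eta_k^2=1$ and $\eta_k\to0$ in probability. Take $\mathbf X,\mathbf W_k,\eta_k$ independent. The vectors $\sqrt{1-1/k}\,\mathbf X+\eta_k\mathbf W_k$ have covariance $\Sigma$, and their nonconstant linear combinations have no atoms. ∎

**Lemma 2.2.** Let $(X_k,Y_k)$ converge weakly to $(X,Y)$. Suppose that $\sup_k\mathbb EY_k^2<\infty$ and that no $X_k$ has an atom at its α-quantile.

(i) If $\mathbb P(X>x)<p$, $B\subseteq\{X>x\}$ and $\mathbb P(B)>q$, then $\liminf\mathrm{Co}(Y_k|X_k)$ is at least the level of $Y$ on $B$.

(ii) Let $x\in[-\infty,\infty)$ satisfy $\mathbb P(X<x)<\alpha$. Then $\limsup\mathrm{CoVaR}(Y_k|X_k)\le y$ whenever $\mathbb P(X\ge x,Y\ge y)<q$. Moreover, for all $y$,
$$\limsup\mathrm{CoES}(Y_k|X_k)\le y+q^{-1}\mathbb E[(Y-y)_+\mathbb 1_{\{X\ge x\}}].$$

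(iii) For $x$ as in (ii), we have $\limsup\mathrm{Co}(Y_k|X_k)\le\sqrt{b/q}$ provided that, for all $y>0$,
$$\mathbb P(X\ge x,Y\ge y)\le \frac b{y^2}\quad(\text{CoVaR}),\qquad \mathbb E[(Y-y)_+\mathbb 1_{\{X\ge x\}}]\le\frac b{4y}\quad(\text{CoES}).\tag{3}$$

**Proof.** By Skorokhod's theorem we may assume almost sure convergence, on a space enlarged to carry $B$. Then $Y_k\to Y$ in $L^1$. Let $A_k$ be the distress event of $X_k$.

(i) The portmanteau theorem gives $\limsup\mathrm{VaR}_\alpha(X_k)\le x$, so $\mathbb P(B\setminus A_k)\to0$. If $y<\operatorname{ess\,inf}_BY$, then eventually $\mathbb P(A_k,Y_k>y)>q$. This proves the claim for CoVaR. The numbers $y_k=\mathrm{CoVaR}(Y_k|X_k)$ are bounded by Chebyshev's inequality. Hence (2) gives
$$\mathrm{CoES}(Y_k|X_k)\ge y_k+\mathbb E[(Y_k-y_k)\mathbb 1_{A_k\cap B}]/\mathbb P(B)\to\mathbb E[Y|B].$$

(ii) Now $\liminf\mathrm{VaR}_\alpha(X_k)\ge x$, so $\limsup\mathbb 1_{A_k}\le\mathbb 1_{\{X\ge x\}}$. Apply the reverse Fatou lemma, the $L^1$ convergence and (2).

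(iii) In (ii), take any $y>\sqrt{b/q}$ for CoVaR, and minimize $y+b/(4qy)$ for CoES. ∎

## 3 System-wide worst-case CoVaR and CoES

We call $(M,R)$ a *regime pair* if $\mathbb EM=0$, $\mathbb EM^2\le1$, $R\ge0$ and $\mathbb ER^2\le1$. Here $M$ plays the role of a market loss and $R$ that of a common volatility. The variables $N,N_1,N_2,\dots$ are standard normal and jointly independent of $(M,R)$.

### 3.1 Exposures to the total loss

Let $z(u)=\Phi^{-1}(1-u)$. For $0<u<1$, let $\tau(u)$ be the level of $N$ on $\{N>z(u)\}$. Thus $\tau(u)=z(u)$ for CoVaR and $\tau(u)=\varphi(z(u))/u$ for CoES. Put

$$J(u)=u\,\tau(u)_+^2,\qquad J(0)=J(1)=0,\qquad \lambda=\max_{0<u<1}\frac{J(u)}{1-u}.$$

**Lemma 3.1.** The function $J$ is strictly increasing on $[0,0.11]$, and $\lambda$ is attained at some $u_0\in(0.11,1/2]$. The function

$$G(u)=\begin{cases}J(u),&u\le u_0,\\ \lambda(1-u),&u\ge u_0,\end{cases}$$

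is concave, and $J(u)\le G(u)\le\lambda(1-u)$. For CoES, $\lambda=2/\pi$ and $u_0=1/2$. For CoVaR, $\lambda=\max_{t>0}t^2\bar\Phi(t)/\Phi(t)\approx0.190$ and $u_0\approx0.140$.

**Proof.** Write $z=z(u)$, so that $z'=-1/\varphi(z)$.

For CoVaR, the logarithmic derivative of $t^2\bar\Phi(t)/\Phi(t)$ is $2/t-\varphi(t)/(\Phi(t)\bar\Phi(t))$. It is positive on $(0,1]$, because there
$$t\varphi(t)\le\varphi(1)<2\Phi(1)\bar\Phi(1)\le2\Phi(t)\bar\Phi(t).$$
So $z(u_0)>1$. Next, $J'=z^2-2zu/\varphi(z)$, whose derivative in $z$ is $4z-2(1+z^2)u/\varphi(z)$. This is positive for $z\ge1$, since $u/\varphi(z)<1/z$. Hence $J$ is concave on $[0,u_0]$.

For CoES, $J=H/u$ with $H=\varphi(z)^2$ and $H''=2z^2-2$. The function $\frac2\pi u(1-u)-H$ is symmetric about $1/2$, has a double zero there, and vanishes at $1$. On $[1/2,1]$ it is first convex and then concave, so it is nonnegative. This gives $\lambda=2/\pi$ and $u_0=1/2$. The function $u^3J''=u^2H''-2uH'+2H$ tends to $0$ at $0$ and has derivative $u^2H'''<0$ on $(0,1/2)$. Hence $J$ is concave on $[0,u_0]$.

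In both cases the line $\lambda(1-u)$ lies above $J$ and is tangent to it at $u_0$. This proves the claims on $G$. At $u=0.11$ we have $z\approx1.2265$ and $\varphi(z)\approx0.1880$, so $z\varphi(z)>2u$ and $2zu>\varphi(z)$. These inequalities say that $J'(0.11)>0$ in the two cases. Concavity gives $J'>0$ on $(0,0.11]$, and so $u_0>0.11$. ∎

For $0<r\le1$ and $s>0$, define

$$\Psi(r,s)=\frac1{\sqrt q}\max_{q\le u\le1}\Big\{r\sqrt{u-q}+s\sqrt{G(u)}\Big\},\tag{4}$$

$$\overline\Psi(r)=\frac1{\sqrt q}\max_{1-\beta\le u\le1}\Big\{r\sqrt{u-q}+\sqrt{1-r^2}\sqrt{1-u}\Big\}.\tag{5}$$

If $G(u)$ is replaced by $\lambda(1-u)$, the maximum in (4) is at $u=q+(1-q)r^2/(r^2+\lambda s^2)$. Therefore

$$\Psi(r,s)\le\kappa\sqrt{r^2+\lambda s^2},\qquad\text{with equality if }\ r^2(1-u_0)\ge\lambda s^2u_0.\tag{6}$$

For $s=\sqrt{1-r^2}$, this condition holds when $r\ge0.18$ for CoVaR and when $r\ge0.63$ for CoES. Similarly, $\overline\Psi(r)=\kappa$ if $r^2\ge\alpha(1-\beta)/(1-q)$. Otherwise $\overline\Psi(r)=r\sqrt{\alpha/p}+\sqrt{(1-r^2)\beta/q}<\kappa$.

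The next lemma is a sharp Cantelli inequality for normal mixtures.

**Lemma 3.2.** Let $0<r\le1$, $s>0$, $\varepsilon>0$ and $Y=rM+sRN$.

(i) For every regime pair, $\Psi(r,s)$ bounds the right $(1-q)$-quantile of $Y$ in the CoVaR version, and $\mathrm{ES}_{1-q}(Y)$ in the CoES version.

(ii) There are a regime pair, a number $x$ with $\mathbb P(M>x)<p$, and an event $B\subseteq\{M>x\}$ determined by $(M,N)$, such that $\mathbb P(B)>q$ and the level of $Y$ on $B$ exceeds $\Psi(r,s)-\varepsilon$.

(iii) If $r^2+s^2=1$, then (ii) holds with $\overline\Psi(r)$ in place of $\Psi(r,s)$ once $N$ is replaced by a suitable standardized two-point variable $\eta$.

**Proof.** (i) Let $y$ be the quantity to be bounded. We first find a function $\theta\in[0,1]$ of $(M,R)$ with $\mathbb E\theta=q$ and

$$qy\le r\,\mathbb E[M\theta]+s\,\mathbb E\big[R\sqrt{\theta J(\theta)}\big].\tag{7}$$

For CoES, take $B$ with $\mathbb P(B)=q$ and $y=\mathbb E[Y|B]$, and set $\theta=\mathbb P(B|M,R)$. Then $\mathbb E[N\mathbb 1_B|M,R]\le\varphi(z(\theta))=\sqrt{\theta J(\theta)}$, which gives (7).

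For CoVaR, the variable $\theta_0=\mathbb P(Y\ge y|M,R)$ has mean at least $q$. Set $\theta=q\theta_0/\mathbb E\theta_0\le\theta_0$. If $R>0$, then $y=rM+sRz(\theta_0)\le rM+sRz(\theta)_+$. If $R=0$ and $\theta>0$, then $y\le rM$. Multiplying by $\theta$ and taking expectations gives (7).

Now put $u=\mathbb E\theta^2/q\in[q,1]$. Jensen's inequality under the probability measure $\theta\,d\mathbb P/q$ gives $\mathbb E[\theta J(\theta)]\le qG(u)$. By the Cauchy–Schwarz inequality, (7) yields $qy\le r\sqrt{q(u-q)}+s\sqrt{qG(u)}$.

(ii) Let $\Psi'$ be (4) with $q'$ in place of $q$, and let $u$ be a maximizer. Then $u\ge0.11$ by Lemma 3.1, and $u<1$ because $\sqrt G$ has infinite slope at $1$. Let $\mu$ be the point mass at $u$ if $u\le u_0$. Otherwise let $\mu$ be the distribution on $\{u_0,1\}$ with mean $u$.

Let $\theta$ take each value $t$ in the support of $\mu$ with probability $q'\mu(\{t\})/t$, and the value $0$ otherwise. Then
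$$\mathbb P(\theta>0)\le q'/0.11<p,\qquad \mathbb E\theta=q',\qquad \mathbb E\theta^2=q'u,\qquad \mathbb E[\theta J(\theta)]=q'G(u).$$
Set
$$M=\frac{\theta-q'}{\sqrt{q'(u-q')}},\qquad R=\sqrt{\frac{\theta J(\theta)}{q'G(u)}},\qquad B=\{N>z(\theta)\},$$
and let $x$ be the value of $M$ on $\{\theta=0\}$. We have $\mathbb P(B)=q'$, and the law of $\theta$ given $B$ is $\mu$. The level of $Y$ on $B\cap\{\theta=t\}$ is
$$\ell(t)=\frac{r(t-q')}{\sqrt{q'(u-q')}}+\frac{sJ(t)}{\sqrt{q'G(u)}},$$
and $\int\ell\,d\mu=\Psi'$. If $u>u_0$, the first-order condition $r/\sqrt{u-q'}=s\lambda/\sqrt{G(u)}$ gives $\ell(u_0)=\ell(1)$. So in either case the level of $Y$ on $B$ is $\Psi'$. Finally, let $q'\downarrow q$.

(iii) Fix $u\in(1-\beta,1)$ and $q'<pu$. Let $D$ be an event of probability $h=q'/u$. Let $M$ be $\mathbb 1_D$ standardized, let $R=\mathbb 1_D/\sqrt h$, and let $\eta$ be an independent standardized Bernoulli$(u)$ variable. The event $B=D\cap\{\eta>0\}$ has probability $q'$. On it, $Y=(r\sqrt{u-q'}+s\sqrt{1-u})/\sqrt{q'}$. Let $q'\downarrow q$ and optimize over $u$. ∎

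For a covariance matrix $\Sigma$, put $w_i=\sigma_i/\sum_j\sigma_j$, $r_i=\mathrm{corr}(X_i,S)$, $s_i=\sqrt{1-r_i^2}$, and

$$r=\sum_iw_ir_i=\frac{\sigma_S}{\sum_i\sigma_i},\qquad s=\sum_iw_is_i .$$

**Theorem 3.1.** Suppose that $r,s>0$. For CoES,

$$\Psi(r,s)\le\mathcal E(\Sigma)\le\overline\Psi(r).$$

For CoVaR, the upper bound always holds, and the lower bound holds if $r_1=\dots=r_n$.

**Proof.** Take $(M,R)$ and $B$ from Lemma 3.2(ii). Let $(\sigma_is_iN_i)_i$ be Gaussian with covariance $\Sigma-\Sigma\mathbf 1\mathbf 1^\top\Sigma/\sigma_S^2$. Its coordinates sum to zero. The vector with coordinates
$$X_i=\sigma_i(r_iM+s_iRN_i)$$
has covariance at most $\Sigma$, and its sum is $\sigma_SM$. Define $B_i$ as $B$, with $N_i$ in place of $N$.

For CoES, the level of $X_i/\sigma_i$ on $B_i$ is linear in $(r_i,s_i)$. So the $w$-average of these levels is the level of $Y$ on $B$. For CoVaR with equal $r_i$, each level equals that of $Y$ on $B$. Lemmas 2.1 and 2.2(i) now give the lower bounds.

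For the upper bound it suffices to treat CoES. Take a distribution in $\mathcal F(\Sigma)$, let $A$ be the distress event of $S$, and let $B_i\subseteq A$ attain (2) for $Z_i=X_i/\sigma_i$. Put $\bar Z=\sum_iw_iZ_i$, $\theta=\sum_iw_i\mathbb 1_{B_i}$ and $u=\mathbb E\theta^2/q$. Since $\mathbb E\theta=q$ and $\theta$ vanishes outside $A$, we have $1-\beta=q/p\le u\le1$. Also $\mathbb E\bar Z^2=r^2$. The Cauchy–Schwarz inequality gives

$$\begin{aligned}\sum_iw_i\mathbb E[Z_i\mathbb 1_{B_i}]&=\mathbb E[\bar Z\theta]+\sum_iw_i\mathbb E[(Z_i-\bar Z)(\mathbb 1_{B_i}-\theta)]\\&\le r\sqrt{q(u-q)}+\sqrt{1-r^2}\sqrt{q(1-u)}.\end{aligned}\tag{8}$$

Dividing by $q$ proves the claim. ∎

**Example 3.1.** Let $n=5$ and $\Sigma_{jk}=\frac12+\frac12\cos(2\pi(j-k)/5)$. All correlations are positive, and $r_j^2=1/2$. The vector $(Z_j-\bar Z)_j$ lies in a fixed plane, so in (8) we may project $(\mathbb 1_{B_j}-\theta)_j$ onto that plane. If $I$ is the set of indices whose events occur, the projection has squared length
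$$\tfrac25\Big|\sum_{j\in I}e^{2\pi\mathrm ij/5}\Big|^2\le\gamma\,|I|\,(1-|I|/5),\qquad \gamma=\frac{3+\sqrt5}6 .$$
Hence $\mathcal E(\Sigma)\le\kappa\sqrt{(1+\gamma)/2}<0.97\kappa$, although each exposure has worst case $\kappa$ on its own.

**Remark 3.1.** The direction of conditioning matters. Suppose that all $r_i>0$, and take $X_i=\sigma_ir_iM$ with $M$ a standardized Bernoulli$(q')$ variable. By Lemmas 2.1 and 2.2(i), the contributions $\mathrm{Co}(S|X_i)$ can all be brought close to $\kappa\sigma_S$ together.

### 3.2 Networks

Let $(N_1,N_2)$ be bivariate normal with correlation $\rho\in[0,1)$, and put $c=\rho/\sqrt{1-\rho^2}$. Define
$$P_\rho(t)=\mathbb P(N_1>0,N_2>t)=\int_t^\infty\varphi(x)\Phi(cx)\,dx .$$
Let $\tau_\rho(t)$ be the level of $N_2$ on $\{N_1>0,N_2>t\}$, and set

$$C(\rho)=\max_{t\ge0}\ \tau_\rho(t)\sqrt{P_\rho(t)}.\tag{9}$$

In particular,
$$C(0)=\max_{t\ge0}t\sqrt{\bar\Phi(t)/2}\approx0.288\ \ (\text{CoVaR}),\qquad C(0)=\max_{t\ge0}\frac{\varphi(t)}{\sqrt{2\bar\Phi(t)}}\approx0.450\ \ (\text{CoES}).$$

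**Lemma 3.3.** (i) Every maximizer $t$ in (9) satisfies $2P_\rho(t)>0.103$.

(ii) If $R\ge0$ and $\mathbb ER^2\le1$, then $(X,Y)=(RN_1,RN_2)$ satisfies (3) with $x=0$ and $b=C(\rho)^2$.

**Proof.** (i) If $t\le1$, then $2P_\rho(t)\ge\bar\Phi(1)>0.15$. Suppose that $t>1$, and write $f=-P_\rho'$. Since $\Phi(cx)/x$ decreases on $(0,\infty)$, we have $P_\rho(x)\le f(x)/x$ there.

For CoES, stationarity gives $\tau_\rho(t)=2t$. But $\tau_\rho(t)-t=\int_t^\infty P_\rho(x)\,dx/P_\rho(t)\le1/t$, which contradicts $t>1$.

For CoVaR, stationarity gives $2P_\rho(t)=tf(t)$, so $t\le\sqrt2$. Then $2P_\rho(t)\ge t\varphi(t)/2\ge\varphi(\sqrt2)/\sqrt2>0.103$.

(ii) The event $\{R=0\}$ contributes nothing. Given $R>0$, put $t=y/R$. For CoVaR, the conditional probability in (3) is $P_\rho(t)\le C(\rho)^2R^2/y^2$. For CoES, the conditional expectation is
$$P_\rho(t)(R\tau_\rho(t)-y)\le C(\rho)^2R^2/(4y),$$
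where we used $a-y\le a^2/(4y)$. ∎

**Theorem 3.2.** Let $\rho\in[0,1)$ and $\varepsilon>0$. For every $\Sigma$, there is one distribution in $\mathcal F(\Sigma)$ under which
$$\mathrm{Co}(X_j|X_i)\ge\sigma_j\big(C(\rho)/\sqrt q-\varepsilon\big)\quad\text{for all }i,j\text{ with }\mathrm{corr}(X_i,X_j)\ge\rho.$$
In particular, if every link has correlation at least $\rho$, then $C(\rho)/\sqrt q\le\mathcal N(\Sigma,\Lambda)\le\kappa$.

**Proof.** Let $t$ attain (9), and put $h=q'/P_\rho(t)$. By Lemma 3.3(i), $h<2p<1$. Let $D$ have probability $h$, and set $X_i=\sigma_i\mathbb 1_DN_i/\sqrt h$, where $(\sigma_iN_i)_i$ is Gaussian with covariance $\Sigma$ and independent of $D$. Then $\mathrm{Cov}(\mathbf X)=\Sigma$ and $\mathbb P(X_i>0)=h/2<p$.

Consider a pair with correlation $\rho'\ge\rho$. By the integral formula, $P_{\rho'}\ge P_\rho$ on $[0,\infty)$, where $P_1=\bar\Phi$. Choose $t'\ge t$ with $P_{\rho'}(t')=P_\rho(t)$. The event $B=D\cap\{N_i>0,N_j>t'\}$ has probability $q'$. Given $B$, the survival function of $N_j$ on $[0,\infty)$ is
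$$\min\{1,P_{\rho'}(\cdot)/P_\rho(t)\}\ge\min\{1,P_\rho(\cdot)/P_\rho(t)\}.$$
So the level of $X_j/\sigma_j$ on $B$ is at least $\tau_\rho(t)/\sqrt h=C(\rho)/\sqrt{q'}$. Apply Lemmas 2.1 and 2.2(i), with $q'$ close to $q$. The upper bound is (1). ∎

### 3.3 Large systems

We now show that in certain large systems no distribution does asymptotically better than a normal mixture. Let $g_0,g_1,\dots,g_n$ be independent standard Gaussian vectors in $\mathbb R^L$. They are the data that define the covariance matrix, and they are held fixed when risks are evaluated. For distributions on $\mathbb R^3$, let $\mathrm{dist}$ be the $L^2$ distance between characteristic functions under the standard Gaussian measure.

**Lemma 3.4.** Suppose that $L\to\infty$ and $n/L\to\infty$. There are numbers $\varepsilon_n$, depending only on the $g_i$ and tending to $0$ in probability, with the following property. Let $(M,\xi)$ be any random vector in $\mathbb R\times\mathbb R^L$ with $\mathbb E[\xi\xi^\top]\preceq I/L$. Let $\mu_{ij}$ be the law of $(M,\langle g_i,\xi\rangle,\langle g_j,\xi\rangle)$. Let $\mu$ be the law of $(M,|\xi|N_1,|\xi|N_2)$, where $N_1$, $N_2$ and $(M,\xi)$ are independent. Then
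$$\frac1{n^2}\sum_{i,j=1}^n\mathrm{dist}(\mu_{ij},\mu)^2\le\varepsilon_n .$$

**Proof.** Put $\phi_n(v)=n^{-1}\sum_{i=1}^ne^{\mathrm i\langle g_i,v\rangle}$, $T=(n/L)^{1/6}$ and
$$\delta_n=\sup_{|v|\le T}\big|\phi_n(v)-e^{-|v|^2/2}\big|.$$
Apply symmetrization and the contraction inequality [23, Lemma 6.3 and Theorem 4.12] to the 1-Lipschitz functions $\cos-1$ and $\sin$. They bound the mean of $\delta_n$ by $8T$ times the mean of $|n^{-1}\sum_{i=1}^n g_i|$, hence by $8T\sqrt{L/n}\to0$. For any random vector $\zeta$,

$$\mathbb E\big|\phi_n(\zeta)-e^{-|\zeta|^2/2}\big|\le\delta_n+2\mathbb E|\zeta|^2/T^2.\tag{10}$$

Fix $t=(t_0,t_1,t_2)$, put $a=t_1^2+t_2^2$, and let $(M',\xi')$ be an independent copy of $(M,\xi)$. Then $\hat\mu(t)=\mathbb Ee^{\mathrm it_0M-a|\xi|^2/2}$, and

$$\frac1{n^2}\sum_{i,j}\hat\mu_{ij}(t)=\mathbb E\big[e^{\mathrm it_0M}\phi_n(t_1\xi)\phi_n(t_2\xi)\big],$$

$$\frac1{n^2}\sum_{i,j}|\hat\mu_{ij}(t)|^2=\mathbb E\big[e^{\mathrm it_0(M-M')}\phi_n(t_1(\xi-\xi'))\phi_n(t_2(\xi-\xi'))\big].$$

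We have $\mathbb E|\xi|^2\le1$, $\mathbb E|\xi-\xi'|^2\le2$ and $\mathbb E\langle\xi,\xi'\rangle^2=\mathrm{tr}\big((\mathbb E\xi\xi^\top)^2\big)\le1/L$. Also
$$\big|e^{-a|\xi-\xi'|^2/2}-e^{-a(|\xi|^2+|\xi'|^2)/2}\big|\le a|\langle\xi,\xi'\rangle|.$$
By (10), the first average is within $2\delta_n+2a/T^2$ of $\hat\mu(t)$. The second is within $2\delta_n+4a/T^2+a/\sqrt L$ of $|\hat\mu(t)|^2$. Expanding the square and integrating over $t$ proves the claim with $\varepsilon_n=6\delta_n+16/T^2+2/\sqrt L$. ∎

In this subsection, $r_n\in[0,1)$ is a given sequence with limit $r<1$, and we write $s_n=\sqrt{1-r_n^2}$ and $s=\sqrt{1-r^2}$. Define

$$b_i=r_ng_0+s_ng_i,\qquad \Sigma_n=\big(\langle b_i,b_j\rangle/L\big)_{1\le i,j\le n}.\tag{11}$$

This is the covariance matrix of $n$ portfolios with random loadings on $L$ factors. It is also the sample covariance matrix, with known mean, of $L$ Gaussian observations with covariance $\Sigma_n^0=r_n^2\mathbf 1\mathbf 1^\top+s_n^2I$. Let $\Lambda_n$ be the set of all pairs $i\ne j$.

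For the complete network $\Lambda_n$ we need one more function. For $x\ge0$ and $v>0$, put
$$K_0(x^2,v^2)=\Phi(x/v)\max_{0<u<1}u\,(x+v\tau(u))_+^2,\qquad K_0(x^2,0)=x^2 .$$
The expression being maximized is strictly increasing for $u\le0.11$ and nonincreasing near $1$. So it has a maximizer in $[0.11,1)$. The function $K_0$ is continuous and homogeneous of degree one on $[0,\infty)^2$. Let $K$ be its least concave majorant, which is continuous and nondecreasing. By homogeneity this is an envelope on a segment. Hence $K(x^2,v^2)$ is the maximum of $K_0(x_1^2,v_1^2)+K_0(x_2^2,v_2^2)$ subject to $x_1^2+x_2^2=x^2$ and $v_1^2+v_2^2=v^2$.

**Theorem 3.3.** Let $n,L\to\infty$ with $\log n=o(L)$. The following statements hold in probability, for both CoVaR and CoES.

(i) If $r>0$ and $n/L\to\infty$, then $\mathcal E(\Sigma_n)\to\Psi(r,s)$.

(ii) If $r>0$ and $n/L\to0$, then $\mathcal E(\Sigma_n)\to\overline\Psi(r)$.

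(iii) If $n/L\to\infty$, then
$$\sqrt{\frac{K(r^2,s^2)}q}-r\sqrt{2p}-o(1)\le\mathcal N(\Sigma_n,\Lambda_n)\le\sqrt{\frac{K\big(r^2/(2\alpha-1),\,s^2\big)}q}+o(1).$$
In particular, $\mathcal N(\Sigma_n,\Lambda_n)\to C(0)/\sqrt q$ if $r=0$.

**Proof.** Bernstein's inequality and a union bound give

$$\max_{0\le i,j\le n}\big|\langle g_i,g_j\rangle/L-\mathbb 1_{\{i=j\}}\big|=O_P\big(\sqrt{\log n/L}\big).\tag{12}$$

If $n/L\to0$, the extreme eigenvalues of a normalized Wishart matrix tend to $1$ [24, Theorem 4.6.1]. In that case $\Sigma_n\succeq(1-\gamma_n)\Sigma_n^0$ with $\gamma_n\to0$ in probability. By passing to subsequences, we may fix a realization along which the left side of (12) tends to zero, as does $\varepsilon_n$ or $\gamma_n$.

*Step 1: reduction to normal mixtures when $n/L\to\infty$.* Choose any distributions in $\mathcal F(\Sigma_n)$. Apply to $\mathbf X$ the pseudoinverse of the matrix with rows $b_i^\top$. This gives a centered $\xi$ with $X_i=\langle b_i,\xi\rangle$ and $\mathbb E[\xi\xi^\top]\preceq I/L$. Put $M=\sqrt L\langle g_0,\xi\rangle/|g_0|$. Then $(M,|\xi|)$ is a regime pair, and
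$$X_i=(r+o(1))M+s_n\langle g_i,\xi\rangle .$$

Call $(i,j)$ good if $\mathrm{dist}(\mu_{ij},\mu)^2\le\sqrt{\varepsilon_n}$. By Lemma 3.4, the other pairs form a vanishing fraction. By (1), they contribute at most $o(1)$ to the averages. Here the exposure of $X_j$ is counted once for each pair $(i,j)$, and $\sigma_j\to1$ uniformly by (12).

It therefore suffices to bound the upper limit of Co along an arbitrary sequence of good pairs. All the laws involved are tight, and weak limits of regime pairs are regime pairs. So along a subsequence, $(X_i,X_j)$ converges weakly to

$$(X,Y)=(rM+sRN_1,\ rM+sRN_2)\tag{13}$$

for some regime pair $(M,R)$ and independent $N_1,N_2$.

*Step 2: upper bounds.* For (i), pass to a subsequence along which $(S/\sigma_S,X_j)$ converges. Then use Lemma 2.2(ii) with $x=-\infty$, together with Lemma 3.2(i). For (ii), use Theorem 3.1, noting that $\sigma_S/\sum_i\sigma_i\to r$ by (12).

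For (iii), let $c>r\sqrt{2p/(2\alpha-1)}$. Cantelli's inequality gives $\mathbb P(rM<-c)<2\alpha-1$. Thus
$$\mathbb P(X<-c)\le\tfrac12+\tfrac12\mathbb P(rM<-c)<\alpha .$$
Put $m=|rM+c|$ and $v=sR$. Then $X+c\le m+vN_1$ and $Y\le m+vN_2$. Fix $y>0$, condition on $(M,R)$ with $v>0$, and put $u=\bar\Phi((y-m)/v)$. With $x=-c$, the two conditional quantities in (3) are at most
$$\Phi(m/v)\,u\le\frac{K_0(m^2,v^2)}{y^2}\qquad\text{and}\qquad\Phi(m/v)\,u\,(m+v\tau(u)-y)\le\frac{K_0(m^2,v^2)}{4y},$$
respectively. The bounds on the right also hold when $v=0$. By Jensen's inequality, (3) holds with $b=K(r^2+c^2,s^2)$. Apply Lemma 2.2(iii), and let $c$ decrease to its lower limit.

*Step 3: lower bound in (ii).* Take $(M,R)$ and independent copies $\eta_i$ of $\eta$ from Lemma 3.2(iii). Put $X_i=\sqrt{1-\gamma_n}\,(r_nM+s_nR\eta_i)$. This vector has covariance at most $\Sigma_n$, and $(S/n,X_i)$ converges weakly to $(rM,\,rM+sR\eta)$.

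By Lemma 2.1, some vector with distribution in $\mathcal F(\Sigma_n)$ is within $1/n$ of $\mathbf X$ outside an event of probability $1/n$. Apply Lemma 2.2(i) to these vectors, along the indices at which Co is smallest.

*Step 4: lower bounds in (i) and (iii).* Fix a regime pair. Let $\mathbf N$ be standard Gaussian on $g_0^\perp$ and independent of the pair. Put
$$\xi=(Mg_0/|g_0|+R\mathbf N)/\sqrt L,\qquad X_i=\langle b_i,\xi\rangle .$$
Then $\mathrm{Cov}(\mathbf X)\preceq\Sigma_n$. By (12), along any sequence of pairs $i\ne j$, the vector $(S/n,X_i,X_j)$ converges weakly to $(rM,X,Y)$, with $(X,Y)$ as in (13). As in Step 3, it remains to supply a regime pair and an event for Lemma 2.2(i). For (i), Lemma 3.2(ii) does so.

For (iii), choose $(x_l,v_l)$, $l=1,2$, attaining $K=K(r^2,s^2)$, and omit a zero pair. Let $u_l\ge0.11$ be the maximizer in $K_0(x_l^2,v_l^2)$, and put $\Phi_l=\Phi(x_l/v_l)$. If $v_l=0$, read $u_l=\Phi_l=1$ and $v_l\tau(u_l)=0$. Set
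$$y=\sqrt{K/q'},\qquad h_l=(x_l+v_l\tau(u_l))^2/y^2 .$$
Then $\sum_lh_l\Phi_lu_l=q'$. Hence $\sum_lh_l\Phi_l<p$ and $\sum_lh_l<2p<1$.

Take disjoint events $D_l$ of probabilities $h_l$. Let $(m,v)=(x_l,v_l)/\sqrt{h_l}$ on $D_l$, and $(m,v)=(0,0)$ elsewhere. Then $\mathbb Em^2=r^2$, $\mathbb Ev^2=s^2$ and $\mathbb Em\le r\sqrt{2p}$. Define the regime pair by $rM=m-\mathbb Em$ and $sR=v$, with $M=0$ if $r=0$.

With $x=-\mathbb Em$, we have $\mathbb P(X>x)=\sum_lh_l\Phi_l<p$. The event
$$B=\bigcup_l\big(D_l\cap\{X>x,\ N_2>z(u_l)\}\big)$$
has probability $q'$, and the level of $Y$ on it is $y-\mathbb Em$. Letting $q'\downarrow q$ gives the lower bound. Finally, $K(0,1)=K_0(0,1)=C(0)^2$. ∎

**Remark 3.2.** Since $K(r^2,s^2)\ge r^2$, part (iii) determines the complete network's value, $\sqrt{K(r^2,s^2)/q}$, up to a factor between $1-\sqrt{2pq}$ and $(2\alpha-1)^{-1/2}$. At α = 0.99 both factors are within 1.1% of one.

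We can now show that Theorems 3.1 and 3.2 cannot be improved.

**Theorem 3.4.** The following hold for both CoVaR and CoES, over systems of all sizes.

(i) Let $r\in(0,1)$. Over all $\Sigma$ with $\mathrm{corr}(X_i,S)=r$ for every $i$,
$$\inf\mathcal E(\Sigma)=\Psi\big(r,\sqrt{1-r^2}\big),\qquad \sup\mathcal E(\Sigma)=\overline\Psi(r).$$

(ii) Let $\rho\in[0,1)$. Over all $(\Sigma,\Lambda)$ whose links have correlation at least $\rho$,
$$\inf\mathcal N(\Sigma,\Lambda)=C(\rho)/\sqrt q,\qquad\sup\mathcal N(\Sigma,\Lambda)=\kappa .$$

(iii) Over complete networks in which every correlation is strictly positive, $\inf\mathcal N=C(0)/\sqrt q$.

**Proof.** By Theorems 3.1 and 3.2, it suffices to give examples approaching the bounds. For the infima, take $n=L^2\to\infty$.

(i) Put $s=\sqrt{1-r^2}$. Let $\Sigma$ be the Gram matrix of the $2n$ unit vectors $(r,\pm sg_i/|g_i|)$. Their sum is $(2nr,0)$, so every correlation with $S$ equals $r$. Taking a pseudoinverse, any centered vector with this covariance has coordinates
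$$rM\pm s\sqrt L\,\langle g_i,\xi\rangle/|g_i|,$$
where $(M,|\xi|)$ is a regime pair and $\mathbb E[\xi\xi^\top]\preceq I/L$. Steps 1 and 2 above apply to each sign and give $\mathcal E\le\Psi(r,s)+o(1)$.

For the supremum, take the equicorrelation matrix with off-diagonal entry $r^2-s^2/(n-1)$. Again every correlation with $S$ equals $r$. Repeat Step 3 with $X_i=rM+sR\sqrt{n/(n-1)}\,(\eta_i-\bar\eta)$, where $\bar\eta$ is the average of the $\eta_i$.

(ii) Let $\Sigma$ be the Gram matrix of the vectors $g_i/\sqrt L$ and $\big(\rho_ng_i+\sqrt{1-\rho_n^2}\,g_j\big)/\sqrt L$, $i\ne j$. Link node $i$ to each node $(i,j)$. By (12), all links have correlation at least $\rho$ if $\rho_n\downarrow\rho$ slowly enough.

As in Step 1, the limits along good links are of the form $(RN_1,RN_2)$ with $\mathrm{corr}(N_1,N_2)=\rho$. We have $\mathbb P(RN_1<0)\le1/2<\alpha$. So Lemmas 3.3(ii) and 2.2(iii) give $\mathcal N\le C(\rho)/\sqrt q+o(1)$. A single positively correlated link has value $\kappa$ by Ref. [11, Theorem 3.2].

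(iii) In (11), take $r_n=L^{-1/8}$. By (12), all entries of $\Sigma_n$ are positive with probability tending to one. Apply Theorem 3.3(iii). ∎

## 4 Numerical illustration

Let α = β = 0.95, so that $\kappa\approx20.0$. Table 1 evaluates Theorem 3.4(i), in units of the sum of the standard deviations.

**Table 1.** Range of the worst-case total exposure.

| Correlation r with S | 0.3 | 0.5 | 0.7 | 0.9 |
|---|---|---|---|---|
| Infimum, CoVaR | 10.2 | 12.5 | 15.3 | 18.4 |
| Infimum, CoES | 15.5 | 16.9 | 18.0 | 19.3 |
| Supremum, both measures | 20.0 | 20.0 | 20.0 | 20.0 |

For positively correlated complete networks, the infimum is 5.8 for CoVaR and 9.0 for CoES. Every link taken alone has worst case 20.0.

Theorem 3.3 also gives the table a statistical meaning. For an equicorrelated Gaussian population, using the sample covariance matrix yields the last row in the limit when observations far outnumber institutions. It yields the first two rows when $\log n\ll L\ll n$, even though all entries of the matrix are then estimated consistently. At r = 0.3, the worst-case total CoVaR is understated by almost one half.

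## 5 Conclusions

The covariance matrix of a positively correlated system can restrict its worst-case systemic risk substantially, and it can separate CoVaR from CoES. For α > 1/2 and β ≥ 0.9, we have found the exact extent of this effect in two settings: exposures with a common correlation to the total loss, and networks with a nonnegative lower bound on the link correlations. When the condition in (6) holds, the market variance of the extremal large systems enters in full. The residual variance is discounted to about 0.190 of its value for CoVaR and to 2/π of its value for CoES.

Three questions are not settled here. The first is the best lower bound for exposure CoVaR when the correlations with $S$ differ. The second is the exact limit in Theorem 3.3(iii) for $r>0$. The third is the best lower bound when the smallest eigenvalue of the correlation matrix is bounded away from zero, since the matrices we use to approach the infima are singular.
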